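# SHARP BOUNDS FOR INDEPENDENT LINKAGES WITH OVERLAPPING ENTRANCES AND EXITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** S. Fujishige gave an algorithm and a max-min formula for independent linkages between disjoint vertex sets $V_1$ and $V_2$ of a directed graph. We determine how much of these results survives when the two sets share $q\ge1$ vertices and every path is still required to have two distinct ends. For matroidal constraints, the largest ratio of a minimum cut to a maximum independent linkage is exactly 2 if $q\le2$ and exactly 3 if $q\ge3$. For integral polymatroidal constraints it is exactly $4-2/\lceil q/2\rceil$. For each fixed $q$, the same numbers are the best approximation ratios attainable in polynomial time, unless P = NP. The algorithms also approximate a fixed reward per path minus the total weight, provided that there is no negative cycle. In particular, a minimum directed multiway cut is at most 4 times a maximum integer multiterminal flow, and the constant 4 is best possible.

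## 1. Introduction

The weighted independent linkage problem was solved by S. Fujishige [6]. It asks for arc-disjoint paths from a set $V_1$ of entrances to a set $V_2$ of exits whose initial and terminal vertices are independent in two given matroids. Together with an algorithm, he obtained a max-min formula: the largest number $\nu$ of such paths equals the smallest capacity $\tau$ of a cut. The extension to polymatroids, announced in a footnote of [6], appeared in [7].

In [6] the sets $V_1$ and $V_2$ are taken to be disjoint "for simplicity". This costs nothing if a single vertex is admitted as a path. The paths of [6], however, have two distinct ends, as they must when every station both sends and receives and sending to oneself is of no use. We shall keep that definition and let $V_1$ and $V_2$ share $q$ vertices. The worst value of $\tau/\nu$ turns out to be as follows.

| $q$ | $0$ | $1,2$ | $3,4$ | $\ge5$ |
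|---|---|---|---|---|
| matroids | 1 | 2 | 3 | 3 |
| integral polymatroids | 1 | 2 | 3 | $4-2/\lceil q/2\rceil$ |

In Section 3 we construct examples attaining these values, and show that approximating $\nu$ within any smaller ratio is NP-hard for $q\ge1$. Sections 4 to 6 give the matching inequalities and algorithms.

When $V_1=V_2$ and the ends are unconstrained, we have the directed integer multiterminal flow problem, and $\tau$ is the size of a minimum directed multiway cut. Exact formulas are known for edge-disjoint paths in undirected graphs (W. Mader [16]) and for vertex-disjoint paths in directed graphs (M. Kriesell [14]). For arc-disjoint directed paths, logarithmic bounds go back to N. Garg, V. V. Vazirani and M. Yannakakis [9]. C. Bentz [1] proved NP-hardness for two terminals and obtained the approximation ratio $2\log_2(k_L+2)$ for a certain parameter $k_L\le q$. J. Naor and L. Zosin [18] showed that $\tau$ is at most twice the maximum *fractional* flow (see also [3]). Combined with a random bipartition of the terminals, their theorem yields $\tau\le8\nu$. Hardness of ratios below 2 follows readily from the two-paths problem [5] and should be regarded as known. Our results close both gaps at 4. We know of no earlier treatment of overlapping sets under matroidal constraints.

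## 2. Definitions and Problem Formulation

Let $G(V,A;V_1,V_2)$ be a finite directed graph without loops, with two vertex subsets $V_1$ and $V_2$. An arc $a$ goes from $\partial^+a$ to $\partial^-a$. We put
$$T=V_1\cap V_2,\qquad q=|T|.$$
As in [6], a *path* is directed, has at least one arc, and repeats no vertex.

For $i=1,2$, let $\rho_i$ be an integer-valued, nondecreasing, submodular function on the subsets of $V_i$ with $\rho_i(\emptyset)=0$. An *independent linkage* is a set $L$ of pairwise-arc-disjoint paths from $V_1$ to $V_2$ such that at most $\rho_1(U)$ of them start in any $U\subseteq V_1$, and at most $\rho_2(U)$ of them end in any $U\subseteq V_2$. We write $\partial_1L$ and $\partial_2L$ for the sets of initial and terminal vertices.

We call this the *polymatroidal case*. In the *matroidal case* the $\rho_i$ are rank functions of matroids. The initial vertices are then distinct and independent, as are the terminal vertices, so that we recover the definition of [6].

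A *cut* is a triple $(U_1,B,U_2)$ with $U_i\subseteq V_i$ and $B\subseteq A$ such that every path from $V_1$ to $V_2$ starts in $U_1$, uses an arc of $B$, or ends in $U_2$. Its *capacity* is $\rho_1(U_1)+|B|+\rho_2(U_2)$. Let $\nu$ be the largest size of an independent linkage and $\tau$ the smallest capacity of a cut. Clearly $\nu\le\tau$.

Let $w$ be an integer weight function on $A$ with no negative cycle, and let $\lambda$ be an integer. The *gain* of $L$ is
$$g(L)=\sum_{P\in L}\bigl(\lambda-w(P)\bigr).$$
For $w=0$ and $\lambda=1$ the gain is $|L|$. For large $\lambda$, its maximizers are the optimal independent linkages of [6]. An algorithm has *ratio* $c$ if it always returns an independent linkage whose gain is at least $1/c$ times the maximum. Algorithms have access to the values of the $\rho_i$ through oracles.

For $q\ge1$ we define
$$\kappa(q)=4-\frac{2}{\lceil q/2\rceil},\qquad \kappa_0(q)=\min\{3,\kappa(q)\}.$$
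Note that $\kappa(q)=q(q-1)/\lfloor q^2/4\rfloor$ for $q\ge2$.

## 3. Examples and Lower Bounds

A *switch* is a directed graph $K$ with four distinct specified vertices $s_1,t_1,s_2,t_2$. It is *open* if it contains arc-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$, and *closed* otherwise. Deciding whether a switch is open is NP-complete [5]. Grids of switches were used by V. Guruswami et al. [10] for paths with prescribed pairs of ends. We shall place a grid in front of each shared vertex.

Let $D$ be a directed graph without loops, with arc set $A(D)$. We construct a graph $G(D,K)$ containing the vertices of $D$.

For each vertex $v$ of $D$ with $m\ge1$ entering arcs and $n\ge1$ leaving arcs, take an $m\times n$ *array* of copies $K_{ij}$ of $K$. Its rows correspond to the entering arcs and its columns to the leaving arcs. Add the following arcs:

(i) from $t_1$ of $K_{ij}$ to $s_1$ of $K_{i,j+1}$ for $j<n$, and from $t_1$ of $K_{in}$ to $v$;

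(ii) from $v$ to $s_2$ of $K_{1j}$, and from $t_2$ of $K_{ij}$ to $s_2$ of $K_{i+1,j}$ for $i<m$.

For each arc $e=(u,v)$ of $D$, add a *main arc* from $t_2$ of the last copy in column $e$ at $u$ to $s_1$ of the first copy in row $e$ at $v$. If $u$ or $v$ has no array, that vertex itself serves as the end of the main arc.

Let $V_1$ (resp. $V_2$) consist of the vertices of $D$ of positive out-degree (resp. in-degree). Let $\rho_1(U)$ (resp. $\rho_2(U)$) be the sum of the out-degrees (resp. in-degrees) in $D$ of the vertices of $U$. Finally, let $\mathrm{dic}(D)$ be the largest number of arcs of $D$ leaving a vertex subset.

**Lemma 1.** If $K$ is open, then $G(D,K)$ has an independent linkage of size $|A(D)|$. If $K$ is closed, then every set $L$ of arc-disjoint paths from $V_1$ to $V_2$ satisfies $|L|\le\mathrm{dic}(D)$.

*Proof:* If $K$ is open, route each $e=(u,v)$ from $u$ down column $e$, through its main arc, and along row $e$ to $v$.

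Let $K$ be closed. Suppose that $P\in L$ starts at a vertex $v$ at which $P'\in L$ ends. Then $P\ne P'$. Since $P$ cannot return to $v$, its first passage through the array at $v$ goes from the top to the bottom. Likewise, the last passage of $P'$ goes from the left side to the right side. Each passage is a lattice path on the positions $(i,j)$, moving down or to the right. Extend the first vertically and the second horizontally, in both directions. All common positions lie in the array.

Let $\phi(d)$ be the column of $P$ minus the column of $P'$ on the line $i+j=d$. It is positive for small $d$, negative for large $d$, and changes by at most 1 in each step. It does not vanish twice in succession, since $P$ and $P'$ have no common arc. Hence it takes the values $1,0,-1$ at three consecutive places. In the middle one, $P$ crosses a copy of $K$ from $s_2$ to $t_2$, and $P'$ crosses the same copy from $s_1$ to $t_1$. This is impossible.

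Thus $\partial_1L\cap\partial_2L=\emptyset$. Every path of $L$ therefore uses the main arc of some arc of $D$ leaving $\partial_1L$. Q.E.D.

We use the following graphs $D$.

| $D$ | $q$ | number of arcs | $\mathrm{dic}(D)$ | constraints |
|---|---|---|---|---|
| path with two arcs | 1 | 2 | 1 | free matroids |
| cycle with two arcs | 2 | 2 | 1 | free matroids |
| cycle with three arcs | 3 | 3 | 1 | free matroids |
| complete directed graph | $q\ge2$ | $q(q-1)$ | $\lfloor q^2/4\rfloor$ | polymatroids |

In the matroidal case with $q>3$, we use the third example and add $q-3$ isolated vertices to both $V_1$ and $V_2$. The quotient $|A(D)|/\mathrm{dic}(D)$ thus takes the value $\kappa_0(q)$ with free matroids and $\kappa(q)$ with polymatroids, for every $q\ge1$.

**Theorem 1.** For every $q\ge1$ there is an instance with free matroids and $\tau\ge\kappa_0(q)\nu>0$, and there is a polymatroidal instance with $\tau\ge\kappa(q)\nu>0$.

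*Proof:* Take four vertex-disjoint arcs $e_{ij}$ $(i,j=1,2)$ and four further vertices $s_1,t_1,s_2,t_2$. With new connecting arcs, form two paths passing in order through $s_1,e_{i1},e_{i2},t_1$ $(i=1,2)$, and two paths passing in order through $s_2,e_{1j},e_{2j},t_2$ $(j=1,2)$. Let $K$ be the union of these four paths.

Every path from $s_1$ to $t_1$ in $K$ contains both $e_{i1}$ and $e_{i2}$ for some $i$. Every path from $s_2$ to $t_2$ contains both $e_{1j}$ and $e_{2j}$ for some $j$. Hence $K$ is closed, and $\nu\le\mathrm{dic}(D)$ in $G(D,K)$.

Now route each arc of $D$ twice along its column and row, once using the first of the two available paths in every copy and once using the second. We obtain $2|A(D)|$ paths. At most two of them use any arc, $2\rho_1(U_1)$ start in $U_1$, and $2\rho_2(U_2)$ end in $U_2$. A cut must meet them all, so $\tau\ge|A(D)|$. Any one of these paths shows that $\nu>0$. Q.E.D.

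**Theorem 2.** Fix $q\ge1$. Unless P = NP, no polynomial-time algorithm has a ratio less than $\kappa_0(q)$ in the matroidal case, or less than $\kappa(q)$ in the polymatroidal case. This holds already for $w=0$ and $\lambda=1$.

*Proof:* Apply such an algorithm to $G(D,K)$ for an arbitrary switch $K$. By Lemma 1, it returns more than $\mathrm{dic}(D)$ paths if and only if $K$ is open. Q.E.D.

## 4. Auxiliary Graph and Auxiliary Matrix

For the matroidal case we shall replace $G$ by a matrix in which the routes from a vertex to itself contribute zero.

The *auxiliary graph* $H$ is an undirected bipartite graph. Its row nodes are $u'$ $(u\in V_1)$ and $a'$ $(a\in A)$. Its column nodes are $v''$ $(v\in V_2)$ and $a''$ $(a\in A)$. We call $a',a''$ *arc nodes* and the others *vertex nodes*. Choose distinct integers $z_v\in\{1,\dots,|V|\}$ for $v\in V$. The edges $h$ of $H$, each with a weight $c(h)$ and a matrix $Q_h$, are as follows.

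| edge $h$ | condition | $c(h)$ | $Q_h$ |
|---|---|---|---|
| $u'a''$ | $u=\partial^+a$ | $\lambda-w(a)$ | $(1,\ z_u)$ |
| $a'b''$ | $\partial^-a=\partial^+b$ | $-w(b)$ | $I_2$ |
| $a'v''$ | $\partial^-a=v$ | $0$ | $(z_v,\ -1)^{\mathsf T}$ |
| $a'a''$ (*idle edge*) | $a\in A$ | $0$ | $I_2$ |

The graph follows T. Gallai's reduction of paths to matchings [8, 14]. Giving each terminal its own direction in a plane is a device from the linear representation of Mader's problem (see [20, Chapter 73]).

Take an indeterminate $x_h$ for each edge, and one more indeterminate $t$. The *auxiliary matrix* $Q$ has two rows or columns for each arc node and one for each vertex node. Its block at an edge $h$ is $x_ht^{c(h)}Q_h$, and all other blocks are zero. For $X\subseteq V_1$ and $Y\subseteq V_2$, let $H[X,Y]$ and $Q[X,Y]$ be the restrictions to all arc nodes, the nodes $u'$ $(u\in X)$, and the nodes $v''$ $(v\in Y)$. For $|X|=|Y|$ put
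$$f(X,Y)=\deg_t\det Q[X,Y],$$
where the degree of zero is $-\infty$.

Write the scalar matrix with entries $x_ht^{c(h)}$, vertex nodes first, as $\begin{pmatrix}O&N_1\\N_2&N_0\end{pmatrix}$. The idle edges make $N_0$ nonsingular. Eliminating the block $N_0\otimes I_2$ from $Q$ leaves the $V_1\times V_2$ matrix $C$ with
$$C_{uv}=(z_u-z_v)\,(N_1N_0^{-1}N_2)_{uv}.\tag{4.1}$$
Consequently,
$$\det Q[X,Y]=(\det N_0)^2\det C[X,Y]\qquad(|X|=|Y|),\tag{4.2}$$
$$\operatorname{rank}Q[X,Y]=2|A|+\operatorname{rank}C[X,Y].\tag{4.3}$$

Finally, let $H^*[X,Y]$ be the graph obtained from $H[X,Y]$ by identifying $v'$ with $v''$ for each $v\in X\cap Y$.

## 5. Fundamental Theorems

We rely on five known results.

**Lemma 2** (Fujishige [6, 7]). If $q=0$, then $\nu=\tau$, and an independent linkage of maximum gain can be found in polynomial time.

For polymatroids, the time bound is that of minimum-cost submodular flows [20, Chapter 60].

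**Lemma 3** (Edmonds [4]). A nonnegative vector $y$ on the edges of a graph is a convex combination of matchings if its sum at each node is at most 1 and $y[O]\le(|O|-1)/2$ for every node set $O$ of odd size. Here $y[O]$ denotes the sum over the edges with both ends in $O$.

**Lemma 4** (Schrijver [19]). Let $C$ be a $V_1\times V_2$ matrix over a field, and let $\rho_1,\rho_2$ be matroid rank functions. The largest order of a nonsingular submatrix $C[X,Y]$ with $X$ and $Y$ independent equals
$$\min_{U_1\subseteq V_1,\ U_2\subseteq V_2}\bigl\{\rho_1(U_1)+\operatorname{rank}C[V_1-U_1,V_2-U_2]+\rho_2(U_2)\bigr\}.$$

**Lemma 5** (Iwata and Murota [13]; see also [11, Corollary 2.2]). Let a matrix consist of blocks $x_{ij}Q_{ij}$, where the $x_{ij}$ are distinct indeterminates and each $Q_{ij}$ is a rational matrix with at most two rows and two columns. Then one can assign rational subspaces $W_i$ to the block rows and $W_j$ to the block columns so that $\xi^{\mathsf T}Q_{ij}\eta=0$ for all $\xi\in W_i$ and $\eta\in W_j$, and the sum of all their codimensions is the rank of the matrix.

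(Smaller blocks reduce to $2\times2$ blocks by padding with zeros.)

**Lemma 6** (Lovász [15]). Let $\rho$ be submodular with $\rho(\emptyset)=0$. If a random set $Z$ contains each element $v$ with probability $\pi_v$, then
$$\int_0^1\rho(\{v\mid\pi_v>\theta\})\,d\theta\le\mathbb E\,\rho(Z).$$

We first show that $f$ describes the gain up to a factor 3.

**Theorem 3.** In the matroidal case the following hold.

(i) Every independent linkage $L$ satisfies $f(\partial_1L,\partial_2L)\ge g(L)$.

(ii) Given independent sets $X\subseteq V_1$ and $Y\subseteq V_2$ of equal size with $f(X,Y)>-\infty$, one can find in polynomial time an independent linkage $L$ with $g(L)\ge f(X,Y)/3$.

*Proof:* (i) For each path $P\in L$, going from $u$ to $v$ along arcs $a_1,\dots,a_k$, retain the edges $u'a_1'',a_1'a_2'',\dots,a_k'v''$. Retain also all idle edges, and set the other $x_h$ to zero. Then $Q[\partial_1L,\partial_2L]$ splits into square diagonal blocks, one for each unused arc and one for each path.

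The block of an unused arc has a determinant of degree 0. For the block of $P$, apply (4.1) and (4.2) to the graph $P$, for which $N_0$ is bidiagonal. The determinant is $\pm(z_u-z_v)$ times the product of $x_ht^{c(h)}$ over the retained edges of the block. Since $u\ne v$, it has degree $\lambda-w(P)$. Setting variables to zero cannot raise the degree, so (i) follows.

(ii) Choose a monomial $\prod x_h^{m(h)}$ occurring in $\det Q[X,Y]$ with $\sum m(h)c(h)=f(X,Y)$. In $H[X,Y]$, the sum of $m$ is 2 at every arc node and 1 at every vertex node. In $H^*[X,Y]$ it is therefore at most 2 at every node. On the edges of $H^*[X,Y]$ define
$$y(h)=\begin{cases}(m(h)+1)/3&\text{if $h$ is idle,}\\ m(h)/3&\text{otherwise.}\end{cases}$$
The sum of $y$ is 1 at every arc node and at most $2/3$ at every vertex node.

Let $O$ be a node set of odd size. Let $\sigma$ be the number of its nodes not covered by idle edges inside $O$. Then $\sigma$ is odd, and
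$$6y[O]=2m[O]+|O|-\sigma,\qquad m[O]\le|O|.$$
Hence the inequality of Lemma 3 can fail only if $\sigma=1$ and $m[O]=|O|$. Suppose that this happens. Then $m$ has sum 2 at every node of $O$ and vanishes on all edges leaving $O$.

If $O$ consisted of arc nodes only, it would contain equally many row and column nodes, although $|O|$ is odd. Thus the single uncovered node is a vertex node. Having sum 2, it comes from some $v\in X\cap Y$. So
$$O=\{v\}\cup\{a',a''\mid a\in A_0\}$$
for some $A_0\subseteq A$. Set $x_h=0$ for the edges leaving $O$. Our monomial survives. But $Q[X,Y]$ now splits, and one diagonal block is the matrix $Q[\{v\},\{v\}]$ of the graph $(V,A_0)$. By (4.1) and (4.2) this block is singular, a contradiction.

Thus $y$ is a convex combination of matchings, each of which must cover all arc nodes. Since $\sum c(h)y(h)=f(X,Y)/3$, a heaviest matching $M$ covering all arc nodes has $c(M)\ge f(X,Y)/3$. It can be found in polynomial time [4].

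If the idle edge of an arc $a$ is not in $M$, then the edge of $M$ at $a''$ specifies a predecessor of $a$, and the edge at $a'$ specifies a successor. In this way $M$ describes arc-disjoint closed trails and trails from $X$ to $Y$. As $M$ covers each vertex node at most once, the ends of the latter trails are all distinct. Discard the closed trails and shorten the others to paths. The result is an independent linkage $L$. Since there is no negative cycle, $g(L)\ge c(M)$. Q.E.D.

**Theorem 4.** In the matroidal case, $\tau\le3\nu$ for every $q$.

*Proof:* Take $w=0$ and $\lambda=1$. Then $f(X,Y)=|X|$ whenever $C[X,Y]$ is nonsingular. By Theorem 3(ii) and Lemma 4, there are sets $U_1,U_2$ such that, with $X=V_1-U_1$ and $Y=V_2-U_2$,
$$\rho_1(U_1)+\operatorname{rank}C[X,Y]+\rho_2(U_2)\le3\nu.\tag{5.1}$$

Apply Lemma 5 to $Q[X,Y]$, treating the $x_ht^{c(h)}$ as the indeterminates. The idle edge of an arc $a$ makes $W_{a'}$ and $W_{a''}$ orthogonal, so their codimensions sum to at least 2. Let $B$ be the set of arcs for which the sum exceeds 2. For all other arcs, $W_{a'}=W_{a''}^{\perp}$. Put
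$$Z_1=\{u\in X\mid W_{u'}=0\},\qquad Z_2=\{v\in Y\mid W_{v''}=0\}.$$
Counting codimensions and using (4.3), we obtain
$$|Z_1|+|B|+|Z_2|\le\operatorname{rank}C[X,Y].\tag{5.2}$$

Suppose that a path from $u\in X-Z_1$ to $v\in Y-Z_2$ has all its arcs $a_1,\dots,a_k$ outside $B$. Then
$$(1,z_u)^{\mathsf T}\in W_{a_1''}^{\perp}=W_{a_1'}\subseteq W_{a_2''}^{\perp}=W_{a_2'}\subseteq\dots\subseteq W_{a_k'}.$$
The last space is orthogonal to $(z_v,-1)^{\mathsf T}$. Hence $z_u=z_v$, contrary to $u\ne v$. Therefore $(U_1\cup Z_1,B,U_2\cup Z_2)$ is a cut. Since $\rho_i(U_i\cup Z_i)\le\rho_i(U_i)+|Z_i|$ in a matroid, (5.1) and (5.2) bound its capacity by $3\nu$. Q.E.D.

We turn to the polymatroidal case, with $q\ge1$. For $S\subseteq T$, let $G_S$ be the instance with the disjoint sets of entrances and exits
$$V_1^S=(V_1-T)\cup S,\qquad V_2^S=V_2-S,$$
and with the restrictions of $\rho_1$ and $\rho_2$. We shall merge minimum cuts of the instances $G_S$ into one cut of $G$ by means of a random threshold. Thresholds are applied to fractional multiway cuts in [3], and together with Lovász's extension to polymatroidal networks in [2].

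If $q$ is odd, add a dummy element to $T$. Choose half of the resulting $2\lceil q/2\rceil$ elements uniformly at random, and let $S$ be the chosen part of $T$. For $v\in V_1\cup V_2$, let $F_v$ be the event that $v\in V_1^S$. It is certain for $v\in V_1-T$ and impossible for $v\in V_2-T$. With $p=1/\kappa(q)\le1/2$, we have
$$\Pr(F_v)=\tfrac12,\qquad\Pr(F_u-F_v)=p\qquad(u,v\in T,\ u\ne v).\tag{5.3}$$

For any event $E$ define
$$\delta(E)=\min\Bigl\{p,\ \min_{v\in T}\Pr(E\triangle F_v)\Bigr\},$$
$$\alpha(E)=\tfrac12\bigl(\delta(E)-\Pr(E)+\tfrac12\bigr),\qquad\beta(E)=\tfrac12\bigl(\delta(E)+\Pr(E)-\tfrac12\bigr).$$
If $\delta(E)<p$, the minimizing vertex $v$ is unique by (5.3), and we call it the *centre* of $E$. In that case $\alpha(E)=\Pr(F_v-E)$ and $\beta(E)=\Pr(E-F_v)$.

Order the set $T\cup\{\bot,\top\}$ by $\bot<v<\top$ for $v\in T$, distinct vertices being incomparable. Choose $\theta$ uniformly from $(0,p)$, and label every event by
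$$\ell(E)=\begin{cases}\bot&\text{if }\theta<\alpha(E),\\ \text{the centre of }E&\text{if }\alpha(E)<\theta<p-\beta(E),\\ \top&\text{if }p-\beta(E)<\theta.\end{cases}$$
Since $\alpha+\beta=\delta\le p$, this is well defined except for finitely many values of $\theta$, which we ignore. Direct substitution shows that $\ell(F_v)$ is $\top$, $v$ or $\bot$ according as $v$ lies in $V_1-T$, $T$ or $V_2-T$. It also gives
$$\alpha(F_v)\le0\quad(v\in V_1),\qquad\beta(F_v)\le0\quad(v\in V_2).\tag{5.4}$$

**Lemma 7.** For events $E$ and $E'$, call $\theta$ *bad* if $\ell(E)\not\le\ell(E')$.

(i) The bad values have total length at most $\Pr(E-E')$.

(ii) If $E=F_v$ with $v\in V_1$, every bad value satisfies $\theta<\Pr(E-E')$.

(iii) If $E'=F_v$ with $v\in V_2$, every bad value satisfies $p-\theta<\Pr(E-E')$.

*Proof:* Put $\Delta=\Pr(E\triangle E')$, $\mu=\Pr(E)-\Pr(E')$ and $\varepsilon=\delta(E)-\delta(E')$. Then $|\mu|\le\Delta$, $|\varepsilon|\le\Delta$, and $\Pr(E-E')=(\Delta+\mu)/2$.

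Suppose first that $E$ and $E'$ have no common centre. Then
$$2p-\delta(E)-\delta(E')\le\Delta.$$
This follows from (5.3) and the triangle inequality if they have different centres, and from $|\varepsilon|\le\Delta$ if one of them has none. For a bad value we have $\ell(E)\ne\bot$ and $\ell(E')\ne\top$, that is, $\alpha(E)<\theta<p-\beta(E')$. Moreover,
$$p-\beta(E')-\alpha(E)=\tfrac12\bigl(2p-\delta(E)-\delta(E')+\mu\bigr)\le\Pr(E-E').$$
This gives (i), and with (5.4) it gives (ii) and (iii).

Suppose next that they have a common centre. A bad value satisfies $\alpha(E)<\theta<\alpha(E')$ or $p-\beta(E)<\theta<p-\beta(E')$. The lengths of these intervals are the positive parts of $(\mu-\varepsilon)/2$ and $(\mu+\varepsilon)/2$. Their sum is
$$\max\{0,\ (\mu+|\varepsilon|)/2,\ \mu\}\le(\Delta+\mu)/2,$$
which gives (i). In (ii) the common centre is $v$ and $\ell(E)=v$, so a bad value has $\theta<\alpha(E')=\Pr(F_v-E')$. In (iii), similarly, a bad value has $p-\theta<\beta(E)=\Pr(E-F_v)$. Q.E.D.

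**Theorem 5.** In the polymatroidal case with $q\ge1$, we have $\tau\le\kappa(q)\nu$.

*Proof:* An independent linkage of $G_S$ is also one of $G$. By Lemma 2, $G_S$ therefore has a cut of capacity at most $\nu$. Let $R_S$ consist of the entrances of $G_S$ outside this cut and all vertices reachable from them without using an arc of the cut. Then
$$\rho_1(V_1^S-R_S)+\#\{\text{arcs leaving }R_S\}+\rho_2(V_2^S\cap R_S)\le\nu.\tag{5.5}$$

Let $E_v$ be the event that $v\in R_S$, and define
$$U_1=\{v\in V_1\mid\ell(F_v)\not\le\ell(E_v)\},\qquad U_2=\{v\in V_2\mid\ell(E_v)\not\le\ell(F_v)\},$$
$$B=\{a\in A\mid\ell(E_{\partial^+a})\not\le\ell(E_{\partial^-a})\}.$$
A path from $u\in V_1-U_1$ to $v\in V_2-U_2$ avoiding $B$ would give $\ell(F_u)\le\ell(F_v)$. This is impossible, because $\ell(F_u)\in\{u,\top\}$, $\ell(F_v)\in\{v,\bot\}$ and $u\ne v$. So $(U_1,B,U_2)$ is a cut.

By Lemma 7(i), $p\,\mathbb E_\theta|B|$ is at most the expected number of arcs leaving $R_S$. The number $\pi_v=\Pr(F_v-E_v)$ is the probability that $v\in V_1^S-R_S$. Hence Lemma 7(ii), monotonicity and Lemma 6 yield
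$$p\,\mathbb E_\theta\,\rho_1(U_1)\le\int_0^p\rho_1(\{v\in V_1\mid\pi_v>\theta\})\,d\theta\le\mathbb E_S\,\rho_1(V_1^S-R_S).$$
In the same way, Lemma 7(iii) gives $p\,\mathbb E_\theta\,\rho_2(U_2)\le\mathbb E_S\,\rho_2(V_2^S\cap R_S)$. Adding the three estimates and using (5.5), we get $p\tau\le\nu$. Q.E.D.

Theorem 5 applies to matroids as well. Theorems 1, 4 and 5 thus establish the table of Section 1.

## 6. Algorithms Attaining the Bounds

We need two further known results.

**Lemma 8** (Iwamasa [12, Theorem 1.1]). Let a matrix have blocks $x_{ij}t^{c_{ij}}Q_{ij}$, with $x_{ij}$ and $Q_{ij}$ as in Lemma 5 and with integers $c_{ij}$. The largest degree in $t$ of a minor of any given order can be computed in polynomial time.

**Lemma 9** (Murota [17]). For a matrix of full row rank whose entries are rational functions of $t$, let $\omega(J)$ be the degree of the maximal minor with column set $J$. Suppose that we are given one set $J$ with $\omega(J)>-\infty$, and a matroid of the same rank on the columns. Using oracles for $\omega$ and for the matroid, one can in polynomial time find a base maximizing $\omega$, or decide that $\omega=-\infty$ on all bases.

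**Algorithm for the matroidal case**

0° Construct $H$ and $Q$ as in Section 4.

1° For each $r=0,1,\dots,\min\{\rho_1(V_1),\rho_2(V_2)\}$, maximize $f(X,Y)$ over the independent sets $X$ and $Y$ of size $r$.

2° Take the best of the pairs found. Find a heaviest matching of $H^*[X,Y]$ among those covering all arc nodes.

3° Return the independent linkage obtained from this matching as in Theorem 3(ii).

**Theorem 6.** For integer weights without negative cycles, there are deterministic polynomial-time algorithms of ratio 3 in the matroidal case and of ratio 4 in the polymatroidal case. For each fixed $q\ge1$, there are such algorithms of ratios $\kappa_0(q)$ and $\kappa(q)$, respectively. Unless P = NP, none of these ratios can be replaced by a smaller constant.

*Proof:* By Theorem 3, the algorithm above has ratio 3. It remains to carry out step 1°.

Index the columns of the matrix $(I\ \ C)$ by the disjoint union of $V_1$ and $V_2$. By (4.2), its minor with column set $(V_1-X)\sqcup Y$ has degree $f(X,Y)$, up to an additive constant. The degree is finite for $X=Y=\emptyset$, and $f$ can be evaluated by Lemma 8. As $X$ and $Y$ range over the independent sets of size $r$, these column sets are the bases of a matroid. Indeed, this matroid is the direct sum of the dual of the rank-$r$ truncation of the first matroid and the rank-$r$ truncation of the second. So Lemma 9 applies.

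In the polymatroidal case with $q$ fixed, solve $G_S$ for every $S\subseteq T$ by Lemma 2 and return the best solution. Let $L$ be an independent linkage of maximum gain in $G$. Each $P\in L$ has $\lambda-w(P)\ge0$, since otherwise it could be deleted. By (5.3), $P$ goes from $V_1^S$ to $V_2^S$ with probability at least $p$. Some $G_S$ therefore has an independent linkage of gain at least $p\,g(L)$. This gives the ratio $\kappa(q)$, and together with the first algorithm it gives $\kappa_0(q)$ for matroids.

When $q$ is not fixed, identify $T$ with a subset of $GF(2)^n$, where $n=\lceil\log_2q\rceil$. Use only the zero sets of the affine functions, of which there are fewer than $4q$. A random affine function takes independent uniform values at two distinct points. Each path is thus retained with probability at least $1/4$, and the ratio is 4.

The last assertion follows from Theorem 2, since $\kappa(q)$ tends to 4. Q.E.D.

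**Remark 1.** Put $V_1=V_2=T$ and $\rho_i(U)=(|A|+1)|U|$. Then $\nu$ is the value of a maximum integer multiterminal flow, and $\tau$ is the size of a minimum directed multiway cut. For $q\ge2$ terminals, Theorem 5 reads
$$\tau\le\frac{q(q-1)}{\lfloor q^2/4\rfloor}\,\nu.$$
The upper bound in Lemma 1 does not involve the $\rho_i$. Hence the examples built from complete directed graphs attain equality here too, and Theorem 2 remains valid for this special case. Integer arc capacities are represented by parallel arcs in the inequality. In the algorithm they are handled directly, since each $G_S$ is an ordinary maximum flow problem.

**Remark 2.** Give the value $1/2$ to each of the $2|A(D)|$ paths in the proof of Theorem 1. This is a fractional independent linkage of size $|A(D)|$. Since no fractional independent linkage exceeds $\tau$, the numbers $\kappa_0(q)$ and $\kappa(q)$ are also the exact worst ratios of the fractional to the integral maximum.
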